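# Extending Ising Model Learning to Data Missing at Random: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Ising models can be learned in polynomial time at every temperature when records are complete or entries are erased independently. Applied work usually assumes much less: that entries are Missing At Random (MAR) under an unknown mechanism. We determine when efficient learning survives this assumption, given that each record is complete with probability at least a constant δ. Let Δ bound the degrees and β the couplings. If (Δ−1) tanh β < 1, we estimate every parameter of a d-variable model to accuracy ε from poly(1/ε)·log d records in polynomial time. If (Δ−1) tanh β > 1 and one-way functions exist, no polynomial-time algorithm reaches a certain constant accuracy, although polynomially many records determine the model. The lower bound holds for monotone dropout with 99% of the records complete.

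## 1 Introduction

Finding the Markov blanket of every variable amounts to learning a graphical model. The basic case is the Ising model on $x\in\{\pm1\}^d$,

$$p_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$

For maximum degree Δ and couplings of magnitude at most β, approximate *inference* changes from easy to hard at the tree uniqueness threshold [8, 20, 23]

$$(\Delta-1)\tanh\beta=1. \tag{1}$$

Bento and Montanari [2] asked whether a phase transition also makes *learning* difficult. For complete data it does not: Bresler [4] and Klivans and Meka [13] learn in polynomial time for every β.

Efficient learning for every β was later extended to independently erased entries [9, 11]. These results leave open the standard assumption of missing data analysis, MAR [18]. Under MAR, the probability of a missingness pattern may be an arbitrary unknown function of the values that the pattern reveals. To our knowledge, neither an efficient consistent learner nor a computational lower bound was known for sparse Ising models in this setting. We show that the answer is governed by (1).

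Section 2 sets up the problem and examines complete-case analysis and imputation. Section 3 proves both sides of the threshold. Section 4 covers limitations and earlier work.

The contributions are to

- give a polynomial-time learner with logarithmic sample size for arbitrary non-monotone MAR mechanisms, everywhere below the threshold (Theorem 1);
- prove cryptographic hardness everywhere above it, however small the constant fraction of incomplete records (Theorem 2).

| Notation | Explanation |
|---|---|
| $e,f$ | Subsets of $[d]$ of size one (fields) or two (couplings) |
| $x^A$ | The monomial $\prod_{i\in A}x_i$ |
| $I(G)$ | All singletons together with the edges of $G$ |
| $\theta^*,G^*$ | True parameter and its graph |
| $\alpha,\beta,H$ | Smallest coupling, largest coupling and largest field, in magnitude |
| $o,\ x_o$ | Observed indices and their values |
| $w_o$ | Probability of the pattern $o$ |
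| $\delta$ | Lower bound on the probability of a complete record |
| $\ell,\ L$ | Log-likelihood of one record and its expectation |

## 2 Background

Fix $\Delta\ge3$, $0<\alpha<\beta$, $H\ge0$ and $\delta\in(0,1)$. Constants $c,C$ and those in $O(\cdot)$ depend only on these five numbers.

A field is *admissible* if its magnitude is at most $H$. A coupling is admissible if it is zero or has magnitude in $[\alpha,\beta]$. A vector is *supported on* a graph $G$ if it vanishes outside $I(G)$. As in [4], let $\Theta$ consist of the vectors with admissible entries that are supported on a graph of degree at most Δ. Let $\bar\Theta$ be the same class without the lower bound α.

A *record* is a pair $(o,X_o)$, where $X\sim p_{\theta^*}$ with $\theta^*\in\Theta$, and

$$\mathbb P(o\mid X=x)=w_o(x_o),\qquad \sum_o w_o(x_o)=1,\qquad w_{[d]}(x)\ge\delta\qquad\text{for all }x. \tag{2}$$

The first condition is MAR and the last is the usual positivity condition. An *ε-learner* receives independent records and does not know $w$. For every such $\theta^*$ and $w$, it must output with probability at least 2/3 a vector within ε of $\theta^*$ in $\ell_\infty$. For $\varepsilon<\alpha/2$ this recovers $G^*$.

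One elementary fact is used repeatedly. If θ has bounded degree and bounded entries, each spin takes either value with probability at least $c$ given all other spins. The law of any $O(1)$ spins therefore dominates a constant multiple of the uniform law. By Parseval's identity, an affine function $u(x)$ of $O(1)$ spins with coefficient vector $u$ satisfies

$$\mathbb E_\theta\, u(X)^2\ge c\|u\|_2^2. \tag{3}$$

### 2.1 Bias Under Complete-Case Analysis

Discarding the incomplete records gives a biased estimate. At every temperature, however, the bias has a Euclidean norm that does not grow with $d$. Say that vertex $i$ *owns* the coordinates $e$ with $\min e=i$.

**Proposition 1.** *There is $v\in[0,\infty)^d$, determined by $\theta^*$ and $w$, with $\|v\|_2\le B:=C(1-\delta)/\delta^2$ and $C$ independent of δ, for which the following holds. For any $\xi\in(0,1/2]$, from $O(\xi^{-2}\log(d/\xi))$ records one can compute in time $(d/\xi)^{O(1)}$ a vector $\hat\theta$ such that, with probability at least 0.9,*

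$$|\hat\theta_e-\theta^*_e|\le v_{\min e}+\xi\quad\text{for all }e.$$

*The entries of $\hat\theta$ are admissible, and each vertex owns at most $\Delta+1$ nonzero entries.*

*Proof.* Complete records have law $q\propto w_{[d]}\,p_{\theta^*}$, so $\delta\le q/p_{\theta^*}\le1/\delta$.

A *row* at $i$ is a vector $\vartheta=(\vartheta_e)_{e\ni i}$ with admissible entries and at most Δ nonzero couplings. Write $\vartheta(x)=\sum_{e\ni i}\vartheta_ex^{e\setminus\{i\}}$, and let $\vartheta_i^*$ be the true row. Measure the violation of the pseudolikelihood equations by

$$D_i(\vartheta)=\max_{e\ni i}\Big|\mathbb E_q\big[(X_i-\tanh\vartheta(X))\,X^{e\setminus\{i\}}\big]\Big|.$$

Let $g_i$ be the integrand that attains $D_i(\vartheta_i^*)$. It involves at most $\Delta+2$ spins. Under $p_{\theta^*}$ it has second moment at most one, and mean zero given $X_{-i}$. Thus $\mathbb E_{\theta^*}g_ig_j=0$ unless $g_i$ involves $x_j$, so the Gram matrix of the $g_i$ has norm at most $\Delta+2$. Bessel's inequality in $L^2(p_{\theta^*})$ gives

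$$\sum_iD_i(\vartheta_i^*)^2=\sum_i\big\langle q/p_{\theta^*}-1,\ g_i\big\rangle^2\le(\Delta+2)\Big(\frac{1-\delta}{\delta}\Big)^2.$$

Let $\hat\vartheta_i$ minimize the empirical version of $D_i$ over a grid of rows of mesh $c\xi$. There are $(d/\xi)^{O(1)}$ expectations to estimate. By Hoeffding's inequality, with probability at least 0.9 we have $D_i(\hat\vartheta_i)\le D_i(\vartheta_i^*)+c'\xi$ for all $i$, where the constant $c'$ is as small as we wish.

The difference $u=\hat\vartheta_i-\vartheta_i^*$ has at most $2\Delta+1$ nonzero entries. The derivative of tanh is bounded below on the relevant interval, so (3) yields

$$c\delta\|u\|_2^2\le\mathbb E_q\big[(\tanh\hat\vartheta_i(X)-\tanh\vartheta_i^*(X))\,u(X)\big]\le\|u\|_1\big(D_i(\hat\vartheta_i)+D_i(\vartheta_i^*)\big),$$

with $c$ independent of δ. Hence $\|u\|_2\le v_i+\xi$ for $v_i=CD_i(\vartheta_i^*)/\delta$. Take each $\hat\theta_e$ from the row of its owner. ∎

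### 2.2 Identification Under Imputation

The incomplete records enter through $\ell(\theta)=\log p_\theta(X_o)$, where $p_\theta(x_o)$ denotes a marginal probability. Put $L=\mathbb E\ell$. Differentiation gives

$$\partial_e\ell=\mathbb E_\theta[X^e\mid X_o]-\mathbb E_\theta X^e,\qquad
\partial_e\partial_f\ell=\mathrm{Cov}_\theta(X^e,X^f\mid X_o)-\mathrm{Cov}_\theta(X^e,X^f). \tag{4}$$

The gradient compares the record, imputed under θ, with the model itself. In particular $|\partial_e\ell|\le2$.

Under MAR, masking a sample of $p_\theta$ and then imputing it from $p_\theta$ preserves its law:

$$\sum_o w_o(x_o)\,p_\theta(x_o)\,p_\theta(x_{o^c}\mid x_o)=p_\theta(x). \tag{5}$$

This is immediate from (2). It is a form of Rubin's ignorability [18], and the response-free case of [14, Proposition 3]. It implies that $L$ has a well-separated maximum, even though $L$ need not be concave.

**Proposition 2.** *There is $c_0>0$ such that*

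$$L(\theta^*)-L(\theta^*+u)\ge c_0\|u\|_2^2$$

*whenever $\theta^*$ and $u$ are supported on a common graph of degree at most $2\Delta$ and $\|u\|_\infty\le2(\beta+H)$.*

*Proof.* Write $p=p_{\theta^*}$ and $p'=p_{\theta^*+u}$. Summing (5) over $x$ shows that $\sum_{o,x_o}w_o(x_o)p_\theta(x_o)=1$ for every θ. Therefore

$$L(\theta^*)-L(\theta^*+u)=\sum_{o,x_o}w_o(x_o)\Big[p(x_o)\log\frac{p(x_o)}{p'(x_o)}-p(x_o)+p'(x_o)\Big].$$

Every bracket is nonnegative. Keeping only $o=[d]$ bounds the sum below by

$$\delta\,\mathrm{KL}(p\|p')=\delta\int_0^1(1-s)\,\mathrm{Var}_{\theta^*+su}\Big(\sum_eu_eX^e\Big)\,ds.$$

Properly color the common graph with $2\Delta+1$ colors. Given the spins outside a color class $U$, the spins in $U$ are independent and have variance at least $c$. Each $X_i$ with $i\in U$ enters linearly, with coefficient $u_i+\sum_ju_{ij}X_j$. By (3), the variance is at least $c\sum_{i\in U}\sum_{e\ni i}u_e^2$. Averaging over the colors finishes the proof. ∎

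So there is no statistical obstacle at any β. A grid in Θ of mesh $c\varepsilon^2/d$ has $\exp(O(d\log(d/\varepsilon)))$ points, and $|\ell|=O(d)$ on Θ. By Hoeffding's inequality and Proposition 2, exhaustive likelihood maximization over this grid is an ε-learner using $\mathrm{poly}(d,1/\varepsilon)$ records.

## 3 Locating the Computational Threshold

### 3.1 Learning Below the Threshold

In this subsection $\lambda_0:=(\Delta-1)\tanh\beta<1$. We first restate the result that makes imputation efficient.

**Lemma 1** (Zhang, Liang and Bai [23], following Weitz [22]). *If $\lambda_0<1$, there is a fully polynomial approximation scheme for the partition function of Ising models with degree at most Δ, couplings in $[-\beta,\beta]$ and bounded fields.*

Conditioning on some spins only changes the fields of the others. For $\theta\in\bar\Theta$, we can therefore compute $\ell$ and its gradient to additive error ξ in time $\mathrm{poly}(d,1/\xi)$.

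The analysis needs correlation decay for a slightly larger class. Put

$$\eta_0=\frac{1-\lambda_0}{4\Delta},\qquad \lambda=\lambda_0+2\Delta\eta_0<1,\qquad M=\frac{8(\Delta+1)}{1-\lambda}.$$

Call θ *tame* if $\theta=\theta'+\zeta$, where $\theta'\in\bar\Theta$, the vector ζ is supported on a graph of degree at most Δ, and $\|\zeta\|_\infty\le\eta_0$.

**Proposition 3.** *Let θ be tame and let $G$ be any graph of degree at most Δ. For every set $A$ and every conditioning $x_o$, possibly empty,*

$$\sum_{f\in I(G)}|\mathrm{Cov}_\theta(X^A,X^f\mid x_o)|\le M|A|/4.$$

*If θ is supported on $G$, the terms with $f$ at distance at least $r$ from $A$ in $G$ sum to at most $M|A|\lambda^r/4$.*

*Proof.* We use Weitz's recursion [22]. Give a walk the weight $\prod_e\tanh|\theta_e|$ over its edges. Let $W(i,A)$ be the total weight of the self-avoiding walks from $i$ to $A$. We claim that, for arbitrary fields and conditioning,

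$$\big|\mathbb E[X^A\mid X_i=1]-\mathbb E[X^A\mid X_i=-1]\big|\le2W(i,A).$$

This is trivial for $i\in A$. Otherwise, delete $i$. The two conditional models differ by $2\theta_{ij}$ in the field of each neighbor $j$, and we change these fields one at a time. The change at $j$ moves $\mathbb P(X_j=1)$ by at most $\tanh|\theta_{ij}|$ and leaves the law given $X_j$ unchanged. Induction on the number of vertices proves the claim.

Thus the conditional mean of $X^A$ given the spins in $f$ varies by at most $2\sum_{i\in f}W(i,A)$. The covariance is at most half of this in magnitude.

To count walks, use $\tanh|\theta_e|\le\tanh|\theta'_e|+|\zeta_e|$ and treat the two terms as parallel strong and weak edges. Let $b_r$ bound the total weight of self-avoiding walks of length $r$ from a vertex. Let $a_r$ bound it when one strong edge at that vertex is forbidden. We may take $a_0=b_0=1$ and

$$a_{r+1}=\lambda_0a_r+\Delta\eta_0b_r,\qquad b_{r+1}=2\lambda_0a_r+\Delta\eta_0b_r.$$

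By induction, $a_r\le\lambda^r$ and $b_r\le2\lambda^r$. Each vertex lies in at most $\Delta+1$ members of $I(G)$. Summing over the walks that start in $A$ gives both assertions. ∎

By (4), every tame θ and every $e$ satisfy

$$\sum_{f\in I(G)}|\partial_e\partial_fL(\theta)|\le M. \tag{6}$$

The complete-case estimate has a few large errors and possibly very many small ones. We now repair the large errors. Inequality (6) limits how much the small errors can interfere.

**Proposition 4.** *Fix a constant $\rho>0$. Suppose that $\hat\theta$ satisfies Proposition 1 with ξ at most a sufficiently small constant. From $O(\log d)$ further records one can compute in polynomial time a vector $\tilde\theta$ such that $\|\tilde\theta-\theta^*\|_\infty\le\rho$ with probability at least 0.9.*

*Proof.* Let $\gamma>0$ be a small constant, chosen at the end. Consider a constant scale η with $\xi\le\eta<\min(\alpha,\eta_0,\gamma)/2$, and put $\tau=2M\eta$.

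The *candidates* are the members of Θ obtained from $\hat\theta$ by replacing at most $(2\Delta+1)B^2/\eta^2$ entries. The new values come from a fixed η-net of the admissible values. Let $\theta'$ be a candidate that maximizes

$$\hat L(\theta)-\tau\|\theta-\hat\theta\|_1, \tag{7}$$

where $\hat L$ is the average of $\ell$ over the new records, computed by Lemma 1.

There are polynomially many candidates, and any two are at bounded $\ell_1$ distance. Since $|\partial_e\ell|\le2$, Hoeffding's inequality shows that $O(\log d)$ records estimate all differences of $L$ between candidates to within γ. We require this, with probability at least 0.9, at each of the constantly many scales used below.

*A good candidate.* Call $i$ *heavy* if $v_i>\eta$, and put $V(\eta)=\sum_{i:\,v_i>\eta}v_i$. There are at most $B^2/\eta^2$ heavy vertices. Each owns at most $2\Delta+1$ coordinates on which $\hat\theta$ and $\theta^*$ differ. Replace these entries by the net points nearest to the true values, and call the result $\theta^\circ$. With $\zeta=\theta^\circ-\theta^*$,

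$$\|\zeta\|_\infty\le2\eta,\qquad \|\theta^\circ-\hat\theta\|_1\le3(2\Delta+1)V(\eta).$$

The entries of $\theta^\circ$ are admissible and $2\eta<\alpha$, so its graph is $G^*$. Thus $\theta^\circ$ is a candidate, and ζ is supported on $G^*$.

*Comparison with the maximizer.* Put $u=\theta'-\theta^\circ$. Join $\theta^\circ$ to $\theta'$ by first shrinking to zero the edges absent from $\theta'$, and then moving linearly. This path stays in $\bar\Theta$ and has $\ell_1$ length $\|u\|_1$.

For each ψ on the path, the segment from ψ to $\psi-\zeta$ is tame. By (6), $|\partial_eL(\psi)-\partial_eL(\psi-\zeta)|\le\tau$ for all $e$. Integrating along the path and applying Proposition 2,

$$L(\theta')-L(\theta^\circ)\le L(\theta^*+u)-L(\theta^*)+\tau\|u\|_1\le-c_0\|u\|_2^2+\tau\|u\|_1.$$

On the other hand, maximality in (7) and the triangle inequality give

$$L(\theta')-L(\theta^\circ)\ge\tau\|u\|_1-2\tau\|\theta^\circ-\hat\theta\|_1-\gamma.$$

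The terms $\tau\|u\|_1$ cancel, and we obtain

$$\|\theta'-\theta^*\|_\infty\le2\eta+C\sqrt{\eta V(\eta)+\gamma}.$$

*Choice of scale.* Summing over all dyadic η,

$$\sum_\eta\eta V(\eta)=\sum_iv_i\sum_{\eta<v_i}\eta\le2B^2.$$

So at most $2B^2/\gamma$ dyadic scales have $\eta V(\eta)>\gamma$. Run (7) at the $2\lceil2B^2/\gamma\rceil+1$ largest dyadic scales below $\min(\alpha,\eta_0,\gamma)/2$, and require ξ to be below all of them. Let $\tilde\theta$ be the coordinatewise median of the outputs. A majority of the outputs have error at most $\gamma+C\sqrt{2\gamma}$, so the median does too. Choose γ to make this at most ρ. ∎

It remains to pass from constant accuracy to arbitrary accuracy.

**Theorem 1.** *If $(\Delta-1)\tanh\beta<1$, then for every $\varepsilon\in(0,1/2]$ there is an ε-learner that uses $\varepsilon^{-O(1)}\log d$ records and $(d/\varepsilon)^{O(1)}$ time.*

*Proof.* *Local concavity.* Restrict $L$ to the coordinates $I(G^*)$. Proposition 2 gives $\nabla L(\theta^*)=0$ and $\nabla^2L(\theta^*)\preceq-2c_0I$.

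Consider $\theta\in\bar\Theta$ supported on $G^*$. By (4), each Hessian entry is built from moments of at most four spins. By Proposition 3, these moments are $M$-Lipschitz in θ for the $\ell_\infty$ norm. Split a row of the Hessian at graph distance $r$. Every absolute row sum of $\nabla^2L(\theta)-\nabla^2L(\theta^*)$ is then at most

$$C\Delta^r\|\theta-\theta^*\|_\infty+2M\lambda^r.$$

Choose $r$, and then a constant $\rho<\alpha/2$, so that this is at most $c_0$ whenever $\|\theta-\theta^*\|_\infty\le2\rho$. The norm of a symmetric matrix is at most its largest absolute row sum. For such θ we therefore have

$$-MI\preceq\nabla^2L(\theta)\preceq-c_0I. \tag{8}$$

*Iteration.* Compute $\hat\theta$ by Proposition 1, with ξ chosen below, and $\tilde\theta$ by Proposition 4. Thresholding the couplings of $\tilde\theta$ at $\alpha/2$ gives $G^*$.

Let $K$ be the box of vectors in $\bar\Theta$ that are supported on $G^*$ and lie within ρ of $\tilde\theta$ on $I(G^*)$. It contains $\theta^*$, and (8) holds throughout it. Let $\Pi_K$ be the coordinatewise projection onto $K$. The map

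$$\Phi(\theta)=\Pi_K\big(\theta+\nabla L(\theta)/M\big)$$

fixes $\theta^*$. On $K$ it is $(1-c_0/M)$-Lipschitz in $\ell_2$ by (8), and 2-Lipschitz in $\ell_\infty$ by (6).

Start at $\theta^0=\Pi_K\hat\theta$ and apply Φ for $T$ steps, estimating each gradient on fresh records. With $O(\xi^{-2}\log(dT))$ records per step, all gradients have $\ell_\infty$ error at most ξ with probability at least 0.9.

For the analysis, move each coordinate of $\theta^0$ toward $\theta^*$ by ξ, stopping if it arrives. This gives $\bar\theta\in K$ with $\|\bar\theta-\theta^*\|_2\le\sqrt{\Delta+1}\,B$. By induction, $\|\theta^t-\Phi^t(\bar\theta)\|_\infty\le(2^{t+1}-1)\xi$. Hence

$$\|\theta^T-\theta^*\|_\infty\le2^{T+1}\xi+(1-c_0/M)^T\sqrt{\Delta+1}\,B.$$

Take $T=O(\log(1/\varepsilon))$ and then $\xi=\varepsilon^{C}$ to make this at most ε. The three failure probabilities sum to at most 0.3. ∎

The steps are collected below.

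> **Algorithm 1: Repairing the complete-case estimate by imputation**
>
> 1. Compute $\hat\theta$ from the complete records.
> 2. At each of $O(1)$ scales, maximize (7) over sparse corrections of $\hat\theta$. Let $\tilde\theta$ be the median.
> 3. Read the graph and the box $K$ from $\tilde\theta$. Set $\theta\leftarrow\Pi_K\hat\theta$.
> 4. Repeat $O(\log(1/\varepsilon))$ times: average $\mathbb E_\theta[X^e\mid X_o]-\mathbb E_\theta X^e$ over fresh records to get $g_e$, and set $\theta\leftarrow\Pi_K(\theta+g/M)$.
> 5. Output θ.

### 3.2 Hardness Above the Threshold

Now let $(\Delta-1)\chi>1$, where $\chi=\tanh\beta$. We assume that there are one-way functions secure against polynomial-size circuits. A quantity is *negligible* if it is $\kappa^{-\omega(1)}$ in the security parameter κ.

The plan is to make the always-observed spins carry a cryptographic commitment to a hidden sign. A MAR mechanism may depend on that sign, because the observed values determine it. An efficient learner cannot read the sign, so it cannot correct the resulting selection bias.

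A *$t$-terminal gadget* is a graph of degree at most Δ with $t$ marked vertices of degree at most $\Delta-1$. It carries the zero-field Ising model with all couplings equal to β. Write $Q_\mu$ for the law of independent signs with mean μ. We restate a known result.

**Lemma 2** (Cai et al. [6], building on [8, 19, 20]). *There is $m=m(\Delta,\beta)\in(0,1)$ with the following property. For all $t\ge1$ and $\gamma\in(0,1)$, some $t$-terminal gadget of size $\mathrm{poly}(t,1/\gamma)$ has terminal law*

$$h(\tau)\cdot\tfrac12\big(Q_m(\tau)+Q_{-m}(\tau)\big),\qquad |h(\tau)-1|\le\gamma,\qquad h(-\tau)=h(\tau).$$

In [6] this property is called "nearly-independent phase-correlated spins". It is stated for antiferromagnets on bipartite graphs, conditionally on each of two phases. Negating the spins on one side makes the model ferromagnetic. Summing over the phases and averaging over the symmetry $\tau\mapsto-\tau$ gives the form above.

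A learner with polynomially many records could detect the inverse-polynomial error in Lemma 2. We first make that error exponentially small.

**Proposition 5.** *For all integers $t,s\ge1$, some $t$-terminal gadget of size $\mathrm{poly}(t,s)$ has terminal law within total variation distance $2^{-s}$ of $\frac12(Q_\mu+Q_{-\mu})$, for some $\mu\ge m/2$.*

*Proof.* Put

$$\gamma=m/8,\qquad n=s+1+\lceil\log_2t\rceil,\qquad g=1+tn,\qquad k=\lceil(g+s+1)/(\chi m^2)\rceil.$$

Take $g$ copies of the gadget of Lemma 2 with $(t+1)k$ terminals. Arrange them as a hub with $t$ identical arms, each arm a path of $n$ copies. Join adjacent copies by a matching of $k$ edges on unused terminals. One further terminal in the last copy of each arm becomes a terminal of the new gadget.

Sum out all spins except the terminals just used. This preserves the form in Lemma 2 for each copy. Introduce a phase $\phi_c\in\{\pm1\}$ for each copy $c$. The remaining spins then form a marginal of the law proportional to

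$$\prod_c h_c(\tau_c)\,Q_{m\phi_c}(\tau_c)\prod_{\text{matching edges }ij}(1+\chi\tau_i\tau_j).$$

*The phases agree.* Without the factors $h_c$, a phase vector would have weight $\prod_{c\sim c'}(1+\chi m^2\phi_c\phi_{c'})^k$. The factors $h_c$ change the ratio of two such weights by at most $2^g$. There are $2^g$ phase vectors, so the phases are unequal with probability at most $4^ge^{-2\chi m^2k}\le2^{-s-1}$.

*The arms forget everything else.* Condition on all phases being $+1$. Along an arm, let $\omega_1,\dots,\omega_n$ be the spins on its successive matchings, and let $\omega_{n+1}$ be its final terminal. Without the factors $h_c$, all these blocks would be independent. The hub's factor involves only the first block of each arm. Every other factor involves two consecutive blocks of one arm.

Given their first blocks, the arms are therefore independent Markov chains with common transition kernels proportional to

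$$h_l(\omega_l,\omega_{l+1})\,\pi_{l+1}(\omega_{l+1}).$$

Here $\pi_{l+1}$ is a probability law that does not depend on $\omega_l$, and $\pi_{n+1}$ has mean $m$. Each kernel dominates $(1-2\gamma)\pi_{l+1}$, so it contracts total variation by a factor $2\gamma\le1/2$.

Whatever $\omega_1$ is, the law of the final terminal is thus within $2^{-n}$ of its law from one fixed starting block. By the domination at the last step, that law has mean $\mu\ge m-4\gamma=m/2$. The $t$ final terminals are jointly within $t2^{-n}\le2^{-s-1}$ of $Q_\mu$.

Since each $h_c$ is even, the case where all phases are $-1$ is equally likely and is the mirror image. ∎

With exponentially accurate gadgets we can embed a commitment without leaking its contents.

**Proposition 6.** *For every κ there is a zero-field Ising law $P$ on $\mathrm{poly}(\kappa)$ spins, with degree at most Δ and couplings $\pm\beta$. It comes with a vertex set $Y$, a vertex $z\notin Y$ of degree at most $\Delta-1$, a number $\mu\ge m/2$ and a function $\sigma:\{\pm1\}^Y\to\{\pm1\}$ such that:*

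*(a) $\mathbb E\big|\mathbb E[X_z\mid X_Y]-\mu\sigma(X_Y)\big|$ is negligible;*

*(b) $\mathbb E[\sigma(X_Y)D(X_Y)]$ is negligible for every polynomial-size family of Boolean circuits $D$.*

*Proof.* By [12] there is a pseudorandom generator $\mathrm{PRG}:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$. Following Naor [15], fix a string $r_0$ that is not of the form $\mathrm{PRG}(r)\oplus\mathrm{PRG}(r')$, and put

$$\mathrm{Com}(b,r)=\mathrm{PRG}(r)\oplus b\,r_0.$$

This value determines the bit $b$. For uniform $r$, the cases $b=0$ and $b=1$ are computationally indistinguishable.

*From a circuit to a signed graph.* Take a NAND circuit for Com. Give each wire $i$ a sign $\phi_i$, add a reference sign $\phi_0$, and read the bit on wire $i$ as $(1-\phi_0\phi_i)/2$. For a gate with inputs $y_1,y_2$ and output $1-y_3$, use the standard penalty

$$y_1y_2-2y_1y_3-2y_2y_3+3y_3.$$

It is zero if the gate is correct and positive otherwise.

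The total penalty equals a constant minus $\frac14\sum_{ij\in F}s_{ij}\phi_i\phi_j$, for a multigraph $(V,F)$ of polynomial size with edge signs $s_{ij}$. Say that an edge is *violated* if $s_{ij}\phi_i\phi_j=-1$. The vectors φ that violate the fewest edges are exactly the correct evaluations. There is one for each triple $(\phi_0,b,r)$.

*From the signed graph to an Ising model.* Let $k=\lceil C(|V|+\kappa)\rceil$, and choose $s=\mathrm{poly}(\kappa)$ so that $2|V|e^{2\beta k|F|}2^{-s}\le2^{-\kappa}$. For every vertex of $V$, take a copy of the gadget of Proposition 5 with $k(|F|+1)+1$ terminals.

For each edge $ij\in F$, join the two gadgets by a matching of $k$ edges on unused terminals, with coupling $s_{ij}\beta$. Let $Y$ contain $k$ unused terminals from the reference gadget and from the gadget of each output wire. Let $z$ be an unused terminal in the gadget of the input wire carrying $b$. This defines $P$.

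Replace the terminal law of every gadget by the exact mixture $\frac12(Q_\mu+Q_{-\mu})$. Before the matchings are added, this costs at most $|V|2^{-s}$ in total variation. The matchings reweight by a function whose extreme values have ratio at most $e^{2\beta k|F|}$. After normalization, the cost is therefore at most $2^{-\kappa}$.

In the resulting ideal law, let $\phi_i$ be the mixture component of gadget $i$. The vector φ has weight

$$\prod_{ij\in F}(1+\chi\mu^2s_{ij}\phi_i\phi_j)^k.$$

All correct evaluations have the same weight. The other vectors have total probability at most $2^{|V|}e^{-2\chi\mu^2k}\le2^{-\kappa}$. Given φ, the spins of $Y\cup\{z\}$ are independent, and a spin in gadget $i$ has mean $\mu\phi_i$.

Define σ as follows. Recover $\phi_0$ and the output signs by majority votes. Find the bit $b$ determined by the commitment, and return $\phi_0(-1)^b$. Return 1 if the votes do not give a valid commitment.

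By Hoeffding's inequality, $\sigma(X_Y)$ equals the sign of the wire carrying $b$, except with negligible probability. This proves (a).

Up to negligible error, $X_Y$ arises from $\mathrm{Com}(b,r)$ by copying its bits and multiplying by signs independent of $(b,r)$, namely $\phi_0$ and the noise. After these signs are fixed, a circuit violating (b) would distinguish $b=0$ from $b=1$. ∎

**Theorem 2.** *Let $(\Delta-1)\tanh\beta>1$, and assume that one-way functions secure against polynomial-size circuits exist. Put*

$$\alpha_0=\frac{m(1-\delta)}{18\cosh^2\beta}.$$

*There is no polynomial-time ε-learner for any $\varepsilon<\frac12\min(\alpha_0,\beta-\alpha)$. If $\alpha\le\alpha_0$, no polynomial-time algorithm recovers $G^*$ with probability 2/3. Both statements hold for zero-field models and mechanisms with three nested patterns.*

*Proof.* Let $J_0,J_1\in[0,\beta]$ satisfy $|J_0-J_1|\le\alpha_0$, and put $t_j=\tanh J_j$. Add a vertex $a$ to the model of Proposition 6, joined only to $z$, with coupling $J_j$. This gives two Ising laws of degree at most Δ:

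$$p_j(x)=P(x_{-a})\,\frac{1+t_jx_ax_z}{2},\qquad j=0,1.$$

Their ratio is

$$\frac{p_0(x)}{p_1(x)}=g_0+g_1x_ax_z,\qquad g_1=\frac{t_0-t_1}{1-t_1^2},\quad g_0=1-t_1g_1.$$

*The mechanisms.* The patterns are $o_1=Y\cup\{a\}$, $o_2=o_1\cup\{z\}$ and $o_3=[d]$. Give them the probabilities $1-\pi_2$, $\pi_2-\pi_3$ and $\pi_3$. With $c_2=1-\frac{1-\delta}3$ and $c_3=1-\frac{2(1-\delta)}3$, set

$$\begin{aligned}
j=0:&\qquad \pi_2=c_2, &&\pi_3=c_3,\\
j=1:&\qquad \pi_2=c_2\big(g_0+g_1x_a\sigma(x_Y)/\mu\big), &&\pi_3=c_3\big(g_0+g_1x_ax_z\big).
\end{aligned}$$

We have $|g_1|\le\alpha_0\cosh^2\beta$. Both parentheses are therefore within $3|g_1|/m\le(1-\delta)/6$ of one, so $1\ge\pi_2\ge\pi_3\ge\delta$. Moreover, $\pi_2$ depends only on $x_{o_1}$, and $\pi_3$ only on $x_{o_2}$. Both mechanisms thus satisfy (2).

*Indistinguishability of one record.* Let $D$ be a polynomial-size circuit, and let $D_l(x_{o_l})$ be its output on pattern $o_l$. Its acceptance probability under hypothesis $j$ is

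$$\mathbb E_j[D_1]+\mathbb E_j[\pi_2(D_2-D_1)]+\mathbb E_j[\pi_3(D_3-D_2)]. \tag{9}$$

The third term does not depend on $j$, because $\pi_3p_j=c_3p_0$ under both hypotheses.

The first two terms involve only $(x_Y,x_a,x_z)$. By Proposition 6(a), at negligible cost we may take the law of these variables to be

$$\tfrac14P(x_Y)\,(1+\mu\sigma x_z)(1+t_jx_ax_z),\qquad\sigma=\sigma(x_Y).$$

Expand each integrand using $\sigma^2=1$. By Proposition 6(b), applied for each fixed $(x_a,x_z)$, the part that is linear in σ contributes a negligible amount. We discard it.

In the first term of (9), summing over $x_z$ now leaves the weight $\frac12P(x_Y)$ for both values of $j$. In the second term, the remaining weight for $j=1$ is

$$\tfrac{c_2}4P(x_Y)\,(1+t_1x_ax_z)(g_0+g_1x_ax_z)=\tfrac{c_2}4P(x_Y)\,(1+t_0x_ax_z).$$

This is also the remaining weight for $j=0$. Hence $D$ has negligible advantage.

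*Many records.* Suppose that a polynomial-time algorithm identifies $j$ with probability 2/3 from $N$ records. Switch the records from one hypothesis to the other, one at a time. Some switch changes the acceptance probability by at least $1/(3N)$. By averaging, we may fix the other records and the algorithm's coins. The result is a polynomial-size circuit with that advantage on one record, which is a contradiction.

For the first statement take $J_0=\beta$ and $J_1=\beta-\min(\alpha_0,\beta-\alpha)$. For the second take $J_0=0$ and $J_1=\alpha$. In each case both models lie in Θ, and the supposed algorithm would identify $j$. ∎

The learner in this proof may be told both models in full, and they differ in a single coupling.

The accuracy barrier also has the right order. For δ near one, Proposition 1 achieves error $O(1-\delta)$, and Theorem 2 rules out a smaller constant multiple of $1-\delta$. Above the threshold, discarding the incomplete records is therefore optimal among polynomial-time methods, up to a factor independent of δ. Below the threshold, Algorithm 1 drives the error to zero.

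## 4 Discussion and Relevant Work

Several questions remain. The critical case of equality in (1) is not covered. The exponents in Theorem 1 depend on the fixed parameters and are large, so the theorem establishes tractability without giving a practical method. It also needs a constant fraction of complete records, whereas Theorem 2 carries over to every weaker positivity condition. Finally, the hard mechanism opens a commitment, and we have not addressed mechanisms that are required to be efficiently computable.

The closest algorithms are those of Hamilton, Koehler and Moitra [11] and Goel, Kane and Klivans [9]. They need no complete records and work at every temperature, but their erasures are independent of the data. Theorem 2 shows that such all-temperature guarantees cannot extend to MAR. For general non-monotone MAR, recent work proves statistical guarantees for nonparametric maximum likelihood [24] and population-level convergence of chained equations [25]. Those results do not concern running time in high dimension. The computational lower bounds of [7, 21] treat Gaussian data that are missing *not* at random.

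Earlier hardness results for Markov random fields use variables that are never observed [3, 5], and [3] already encodes circuits in such fields. In Theorem 2, every variable is observed almost always and the model is statistically identifiable. One-way functions have been used to rule out efficient conditional sampling [10]. Risteski and Vuong [16] prove cryptographic hardness near a phase transition for the different task of learning to sample from an Ising model. Our mechanism is a computational counterpart of the example of Robins and Ritov [17], in which the propensity is too irregular to estimate. Phase gadgets are due to Sly [19], and the comparison of sample and population iterations follows [1].

## 5 Conclusion

With a constant fraction of complete records, the tree uniqueness threshold separates efficient from intractable learning of sparse Ising models under MAR, assuming one-way functions. Below the threshold, imputation is efficient and repairs the bias of complete-case analysis. Above it, the information needed for that repair is present in the data, but no polynomial-time learner can extract it.

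## References

[1] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, 2017.

[2] J. Bento, A. Montanari. Which graphical models are difficult to learn? *NeurIPS*, 2009.

[3] A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. *RANDOM*, 2008.

[4] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[5] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.

[6] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *J. Comput. Syst. Sci.*, 2016.

[7] I. Diakonikolas, D. Kane, T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

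[8] A. Galanis, D. Štefankovič, E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 2016.

[9] S. Goel, D. Kane, A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[11] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[12] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[13] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[14] D. Koyuncu, A. Gittens, B. Yener. Extending model-X framework to missing data. arXiv:2202.13054.

[15] M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.

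[16] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. Preprint, 2026.

[17] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[18] D. Rubin. Inference and missing data. *Biometrika*, 1976.

[19] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[20] A. Sly, N. Sun. Counting in two-spin models on d-regular graphs. *Ann. Probab.*, 2014.

[21] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

[22] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[23] J. Zhang, H. Liang, F. Bai. Approximating partition functions of the two-state spin system. *Inform. Process. Lett.*, 2011.

[24] Y. Zou, H. Hu, G. Kremling, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

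[25] Y. Zou, J. Näf. A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031.
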